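# Skip or Predict: Deciding When to Invest in Predictions Is Provably Intractable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shahout and Mitzenmacher introduced queues in which predictions of job sizes must be paid for, by an external cost or by server time, and derived formulas for several natural policies. We show that this analysis cannot be extended, in any efficiently computable form, to the optimal policy. In both cost models, computing the optimal cost per job is EXP-hard, so unconditionally there is no polynomial-time algorithm. This holds for an M/M/1 queue with one class of jobs, one two-bit predictor, and one fixed price. The problem is PSPACE-hard at every fixed load, and it has no fully polynomial approximation scheme unless P = PSPACE. The proof turns the predicted jobs waiting in the queue into the memory of an interactive proof verifier.

## 1 Introduction

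Predicted job sizes can greatly reduce response times, but predictions consume resources. Shahout and Mitzenmacher [16] therefore charge for each prediction, either through an *external cost* or through *server time*. Their policy SkipPredict buys an expensive prediction only for jobs that a cheap predictor calls long. Their policy DelayPredict buys one when a job reaches a fixed age. They also suggest making the decision depend on the queue, and their survey [10] lists this as an open direction.

If the age at which jobs are predicted is fixed in advance, the remaining scheduling problem is solved by the Gittins policy [14]. It is natural to hope that one more choice per job leaves the problem solvable.

> *Is there an efficient way to find the best policy for buying predictions, or even to compute its cost?*

We show that there is not, even with exponential job sizes and no cheap predictor. Write OPT for the optimal cost per job.

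**Theorem 1.** *Consider M/M/1 queues with a single predictor that has four possible outputs. The following hold in both the external cost model and the server time cost model.*

*(a) Deciding whether OPT is at most a given rational number is EXP-hard. In particular, this problem is not in P.*

*(b) Unless P = PSPACE, no algorithm approximates OPT within a factor $1+\delta$ in time polynomial in the input length, $1/\delta$, and $1/(1-\rho)$, where $\rho$ is the load.*

*(c) For every fixed rational load $\rho\in(0,1)$, the problem in (a) is PSPACE-hard.*

The idea is as follows. We use a weak predictor that usually reports a job to be slightly slower than average. Such a job belongs at the back of the queue, and it stays there until the busy period is nearly over. We set the price so that one prediction is worth buying whenever the queue length reaches a new record above a threshold.

Each prediction is then a round of a game. The scheduler moves by choosing the *age* of the job it predicts, and the predictor's output acts as a coin toss. The two together determine a vector. We arrange that the delay two waiting jobs cause each other is, up to constants, the inner product of their vectors. The total cost is then a quadratic function of the sum of the vectors, and a suitable quadratic checks that they describe a valid computation.

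### 1.1 Contributions and Roadmap

- Section 3 defines the optimization problem in the two cost models.
- Section 4 introduces a hard game on the Boolean cube, states our reduction, and derives Theorem 1.
- Section 5 encodes the game in a simplified queue, and Section 6 bounds the optimal cost of that queue over all adaptive policies.
- Section 7 realizes the simplified queue with an actual predictor in each cost model.
- Section 8 draws a consequence for near-optimal policies, and Section 9 discusses variants.

## 2 Related Work

Mitzenmacher analyzed queues with predicted service times [8] and with one-bit predictions [9]. Scully, Grosof, and Mitzenmacher [13] bounded the loss from multiplicative prediction errors. Predictions are free in these works. The formulas for costly predictions in [16] rely on the SOAP framework [15]. More recently, Liu, Lykouris, Shen, and Wierman [6] showed that, for a broad class of distributions, predicting a vanishing fraction of jobs gives the optimal order of mean response time in heavy traffic. Levi, Magnanti, and Shaposhnik [4] study optimal testing for a fixed batch of jobs. We know of no earlier computational lower bound for the model of [16].

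The closest hardness result is due to Papadimitriou and Tsitsiklis [12], who proved that optimal control of closed multiclass queueing networks is EXP-complete. Their instances have many servers, many classes, and routing. Ours have one server, one class, and no routing. Fu, Li, and Liu [2] showed that optional inspection makes Pandora's box problem NP-hard. Moseley, Pruhs, Uetz, and Zhou [11] proved #P-hardness for stochastic scheduling on parallel machines.

We borrow several standard ideas. Our cube game is a probabilistic planning problem of the kind studied by Littman [5]. Obtaining a gap for a stochastic problem from interactive proofs follows Condon, Feigenbaum, Lund, and Shor [1]. Lemma 3 uses a form of Weber's prevailing charge argument [18], together with the pairwise accounting of delays familiar from stochastic scheduling (see, e.g., [7]).

## 3 Model

### 3.1 Predictors and Policies

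Jobs arrive in a Poisson process of rational rate $\rho<1$, and their sizes are independent exponentials with mean 1. Put $\varepsilon=1-\rho$. Service is preemptive. A job's *age* is the service it has received, and the *level* $n(t)$ is the number of jobs present.

Independently of other jobs, a job of size $x$ has a hidden *label* $y$ with probability $g_y(x)$. There are four labels. The input specifies each $g_y$ as a piecewise quadratic function with finitely many rational breakpoints and rational coefficients. The scheduler observes arrivals, ages, and departures. At any time it may *predict* a job that is present, which reveals the job's label.

A policy may be randomized and may use the whole history of the current busy period. As usual, policies do not idle and start afresh in each busy period.

### 3.2 External Cost and Server Time Cost

**Definition 1.** In the *external cost model*, a prediction is instantaneous and costs $c$. The cost of a busy period is the sum of its response times and prediction costs. In the *server time cost model*, a prediction occupies the server for time $c$ and may be preempted when a job arrives. The cost of a busy period is the sum of its response times.

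In both models, the *cost per job* is the expected cost of a busy period divided by its expected number of jobs, and OPT is its infimum over policies.

We often discard unlikely events using the following bound. Let $B$ be the number of jobs in a busy period plus its duration.

**Lemma 1.** *Suppose each prediction takes time at most $\varepsilon/2$. Under every policy, $\mathbb E[B^4]=O(\varepsilon^{-8})$, and every event $\mathcal E$ with $\Pr(\mathcal E)\le x\le1$ satisfies*
$$\mathbb E[B^2\mathbf 1_{\mathcal E}]=O\big(\varepsilon^{-4}x\ln^2(2/x)\big).$$

*Proof.* A busy period has more than $k$ jobs only if the first $k$ sizes, each increased by $\varepsilon/2$, sum to at least the first $k$ interarrival times. By a Chernoff bound this has probability $e^{-\Omega(\varepsilon^2k)}$. The same $k$ increased sizes sum to more than $4k$ with probability $e^{-\Omega(k)}$. Hence $\Pr(B>t)=O(e^{-\Omega(\varepsilon^2t)})$, which gives the first claim. For the second, split the expectation at $B=\Theta(\varepsilon^{-2}\ln(2/x))$. ∎

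## 4 Hardness via Interactive Proofs

### 4.1 Interactive Proof Background

In a public-coin interactive proof, the prover sees the verifier's coin tosses as they are made. We require that on inputs in the language some prover is accepted with probability 1, and that on other inputs every prover is accepted with probability at most $1/2$. We use two published results.

- Every language in PSPACE has such a proof with a polynomial-time verifier (Shamir [17]).
- Every language in P has such a proof with a polynomial-time, logarithmic-space verifier that reads its coins and the prover's messages one way (Goldwasser, Kalai, and Rothblum [3]).

Pad a language in EXP to exponential length, apply the second result, and store the position of the input head in binary. This gives every language in EXP such a proof with an exponential-time, polynomial-space verifier.

### 4.2 The Cube Game

**Definition 2.** A *cube game* has a start $z_0\in\{0,1\}^d$, a horizon $L$, and $m\ge2$ moves. Move $j$ is a pair of vectors $v_{j,0},v_{j,1}\in\{-1,0,1\}^d$. In each round the player chooses $j$, a fair coin $y$ is tossed, and $v_{j,y}$ is added to the position.

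The game is *winning* if some strategy always stays in $\{0,1\}^d$ and uses only moves 1 and 2 after round $L$. It is *losing* if every strategy leaves $\{0,1\}^d$ within $L$ rounds with probability at least $1/2$.

**Lemma 2.** *Distinguishing winning from losing games is PSPACE-hard when $L$ is given in unary, and EXP-hard when $L$ is given in binary.*

*Proof.* Write the appropriate verifier as a one-tape machine with polynomially many cells that halts within $L-1$ steps. We may assume that every step reads a prover bit and then tosses a public coin, possibly ignoring either. We may also assume that every step moves the head and changes the scanned symbol, by flipping a dummy bit of that symbol. Finally, the machine accepts in a unique state with its head on the first cell.

Use one coordinate for each (state, cell) pair, one for each (cell, symbol) pair, and one spare coordinate. A configuration is encoded by its indicator vector, and $z_0$ encodes the initial configuration.

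Create a move for each nonhalting state, cell, scanned symbol, and prover bit, omitting those that could leave the tape. On coin $y$, the move subtracts 1 from the two coordinates describing the old state, head position, and scanned symbol. It adds 1 to the two coordinates that replace them. Move 1 transfers a unit from the accepting coordinate to the spare one, and move 2 transfers it back.

From an encoded configuration, a move stays in the cube exactly when it matches that configuration. After acceptance the player can alternate moves 1 and 2 forever. After rejection every move leaves the cube. Completeness and soundness give the two cases. ∎

### 4.3 The Reduction

**Theorem 2.** *Fix $\rho_0>0$ and either cost model. Suppose we are given a cube game, a rational $\rho\in[\rho_0,1)$, and an integer*
$$Z\ge\max\{d,\ mL,\ 1/\varepsilon,\ \rho^{-mL}\}.$$
*In time polynomial in $d$, $m$, $\log Z$, and the length of $\rho$, we can compute a predictor, a price $c\le1$, and a rational $\theta$ with the following property. At load $\rho$, $\mathrm{OPT}\le\theta-Z^{-C_1}$ if the game is winning, and $\mathrm{OPT}\ge\theta+Z^{-C_1}$ if it is losing. The constant $C_1$ depends only on $\rho_0$.*

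*Proof of Theorem 1.* For (a), take $L$ in binary and $\rho=1-1/(mL)$. Then $\rho^{-mL}\le4$, so $Z=\max\{d,mL,4\}$ is admissible and has polynomially many bits.

For (b), make the same choices with $L$ in unary. Now $Z$ is polynomial. First Come First Served without predictions shows that $\mathrm{OPT}\le1/\varepsilon\le Z$. An approximation with $\delta=Z^{-C_1-2}$ therefore distinguishes the two cases.

For (c), take $L$ in unary. For fixed $\rho$, the least admissible $Z$ has polynomially many bits. ∎

Sections 5–7 prove Theorem 2.

## 5 Encoding the Game in a Reduced Queue

We first work with a simplified queue. Section 7 shows that it describes the first-order effect of a weak predictor.

**Definition 3.** The *reduced queue* is one M/M/1 busy period, started with one job of age 0. Labels are independent fair bits, independent of the sizes. Predicting a job of age $a$ at level $n$ is instantaneous and incurs a *charge* $\chi(n,a)$, which may be negative. Serving a predicted job with label $y$ and age $a$ at level $n$ costs $(n-1)h_y(a)$ per unit time. Serving other jobs is free. Let $J$ be the infimum of the expected total cost.

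In this queue the level is a birth–death process with rates $\rho$ and 1, whatever the policy. We now choose $h_0$, $h_1$, and $\chi$.

### 5.1 Parameters

Let $C$ be a large integer constant. Increase $Z$, if necessary, to exceed a constant depending on $C$ and $\rho_0$. Exponents written $O(1)$ never depend on $C$. Set
$$\ell=mL+C\lceil\log_2Z\rceil\lceil1/\varepsilon\rceil,\qquad R=400\ell,\qquad U=R+\tfrac32-\tfrac1\varepsilon,$$
$$\eta=Z^{-4},\quad \zeta=Z^{-9},\quad \kappa=\frac1{100dm},\quad \alpha=1+20m\eta,\quad \omega=6\zeta\kappa^2,\quad \Lambda=10dm\zeta.$$
For large $Z$ we have $R+\ell\le Z^2$, and so
$$(\alpha-1)(R+\ell)\le\tfrac1{16},\quad \alpha\le1+\tfrac\varepsilon8,\quad 2\ell\Lambda\le\eta,\quad \omega\le\tfrac{\varepsilon}{16},\quad \omega d\le\tfrac14. \tag{1}$$
Both $\rho^\ell$ and $e^{-\ell}$ are at most $Z^{-C}$. The gap between the two cases will be of order
$$G=\frac{\omega\varepsilon^2\rho^R}{2Z}.$$
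Since $\rho^{mL}\ge1/Z$ and $\ln(1/\rho)\le\varepsilon/\rho_0$, we have $G\ge Z^{-O(C)}$.

Call a quantity *negligible* if its absolute value is at most $Z^{O(1)-C/2}\rho^R$. We fix $C$ so that each negligible quantity below is at most $G/100$.

Define
$$\Phi(z)=\sum_{i=1}^d \frac{z(i)(z(i)-1)}2,\qquad b_j=\frac{\Phi(z_0+v_{j,0})+\Phi(z_0+v_{j,1})}2\in[0,d].$$
On integer vectors, $\Phi$ is zero on the cube and at least 1 elsewhere. Because $\Phi$ is quadratic and $\Phi(z_0)=0$,
$$\Phi\Big(z_0+\sum_ku_k\Big)=\sum_k\Phi(z_0+u_k)+\sum_{i<k}\langle u_i,u_k\rangle.$$
Suppose moves $j_1,\dots,j_K$ are chosen adaptively, where $K\le\ell$ and each move is chosen before its coin $y_k$ is tossed. Put $u_k=v_{j_k,y_k}$ and $z_k=z_0+u_1+\dots+u_k$. Then
$$\mathbb E\sum_{k\le K}\Big(b_{j_k}+\sum_{i<k}\langle u_i,u_k\rangle\Big)=\mathbb E\,\Phi(z_K). \tag{2}$$
The service costs will supply the inner products, and the charges will supply the terms $b_j$.

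### 5.2 Service Costs

Move $j$ corresponds to the *checkpoint* age $a_j=j/m$. Expand $v_{j,y}$ to a vector $w\in\mathbb Z^{3d}$ by replacing each entry $v$ with $(v,-2v,v)$. Then $\sum_iw_i=\sum_i iw_i=0$, and expansion multiplies inner products by 6. For $1\le i\le3d$ put
$$s_i(j,y)=\kappa(4i+w_i),\qquad t_i(j,y)=-\ln(1-s_i(j,y)).$$
The $t_i$ increase with $i$ and lie in $(0,1/(4m))$. The sum $s=\sum_is_i\le0.36d/m$ does not depend on $(j,y)$.

Let $h^*=1+\zeta\sum_i(8i\kappa-16i^2\kappa^2)$ and
$$h_y(a)=h^*+\zeta\sum_{j=1}^m\left(\frac{s\,\mathbf 1\{a_j-\frac1{4m}\le a<a_j\}}{e^{1/(4m)}-1}-\sum_{i=1}^{3d}\mathbf 1\{a_j\le a<a_j+t_i(j,y)\}\right).$$
Thus $h_y$ has a bump just before each checkpoint and a staircase-shaped dip just after it. Each bump cancels the following dip when integrated against $e^{-a}$. Also $|h_y-1|\le3d\zeta$, and the total variation of $h_y$ is at most $\Lambda$.

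The *pair cost* of two predicted jobs, from a given moment, is $\int h_y(a)\,dt$ over the times when one of them is served, until the first of them departs. Here $y$ and $a$ belong to the job being served. A job with label $y$ and age $a_j$ *carries* the vector $v_{j,y}$.

**Lemma 3.**

*(i) Under any policy, two jobs carrying $v$ and $v'$ have expected pair cost at least $1+\omega\langle v,v'\rangle$.*

*(ii) For any set of jobs at checkpoints, a single order of service attains equality for all pairs.*

*(iii) If the two starting ages are instead at distances $x$ and $x'$ from their checkpoints, the bound in (i) decreases by at most $\Lambda(\min\{x,1\}+\min\{x',1\})$.*

*Proof.* For a job starting at $a_j$, let $\tilde h$ consist of the dip at $a_j$ followed by the constant $h^*$. This function is nondecreasing. Put
$$\Omega(a)=e^a\int_{a_j}^a(h_y-\tilde h)(x)e^{-x}\,dx.$$
Each later bump precedes the dip that cancels it. So $\Omega$ is nonnegative and bounded, and it vanishes throughout the first dip.

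While the job is served, $\Omega(\text{age})\mathbf 1\{\text{present}\}$ has drift $\Omega'-\Omega=h_y-\tilde h$. Hence the expected pair cost equals the expected pair cost computed with $\tilde h$, plus the expected final value of $\Omega$ for the surviving job.

Departures occur at rate 1. The expected pair cost computed with $\tilde h$ is therefore the expected value of $\tilde h$ for the first job to depart, at its departure. This is at least $\mathbb E\min\{W,W'\}$, where $W,W'$ are the values of $\tilde h$ at the two jobs' completion ages.

Let $X,X'$ be the remaining sizes. Since both staircases are ordered by $i$,
$$\min\{W,W'\}=h^*-\zeta\sum_i\mathbf 1\{X<t_i\text{ or }X'<t_i'\}.$$
Its expectation is
$$h^*-\zeta\sum_i(s_i+s_i'-s_is_i')=1+\zeta\kappa^2\langle w,w'\rangle=1+\omega\langle v,v'\rangle.$$
This proves (i).

For (ii), proceed in phases $i=1,\dots,3d$. In phase $i$, serve each job until it departs or reaches age $a_j+t_i(j,y)$. Then finish the survivors one at a time. Jobs depart in nondecreasing order of $W$, and at each departure all other jobs of the set have $\Omega=0$. Both inequalities above are then equalities.

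For (iii), remaining sizes are memoryless, so the same service rule can be used from either pair of ages. Shifting one age by $x$ changes the cost by at most $\int_0^\infty|h_y(a+x+t)-h_y(a+t)|\,dt\le\Lambda x$. It also changes the expected cost by at most $6d\zeta\le\Lambda$. ∎

### 5.3 Prediction Charges

For a bounded function $f$, write $\hat f(a)=\int_0^\infty f(a+t)e^{-t}dt$, so that $\hat f'=\hat f-f$. Let $D(a)=\min\{1,\min_j|a-a_j|\}$. Put
$$\xi_j=\frac{\omega b_j}{\rho\eta}\le\frac1{10m},\qquad \phi_j=(1+\xi_j)e^{-a_j},\qquad a_{m+1}=\infty,\qquad\phi_{m+1}=0.$$
Define $\psi=D$ on $[0,a_1)$ and $\psi=\beta_jD$ on $[a_j,a_{j+1})$, where
$$\beta_j=(\phi_j-\phi_{j+1})\Big/\int_{a_j}^{a_{j+1}}D(a)e^{-a}\,da.$$
The charge is
$$\chi(n,a)=U-\alpha n+\eta\big[(n-1)\psi(a)+\rho(\hat\psi(a)-1)\big].$$

**Lemma 4.** *The function $\psi$ is continuous, with $D\le\psi\le4$ and $|\psi'|\le8m$. We always have $\chi(n,a)\ge U-\alpha n-\eta$. If $n\ge6$ and $a_j$ is a checkpoint nearest to $a$, then*
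$$\chi(n,a)\ge U-\alpha n+\omega b_j+\eta D(a),$$
*with equality when $a=a_j$.*

*Proof.* For $j<m$, the numerator of $\beta_j$ lies between $0.9e^{-a_{j+1}}/m$ and $1.1e^{-a_j}/m$. The denominator lies between $e^{-a_{j+1}}/(4m^2)$ and $e^{-a_j}/(4m^2)$. Thus $1\le\beta_j\le8m$, while $D\le1/(2m)$ on this interval. Also $\beta_m=(1+\xi_m)/(1-1/e)\in[1,2]$. This gives the claims about $\psi$ and the first bound on $\chi$.

Telescoping gives $\hat\psi(a_j)=1+\xi_j$. Since $0\le\hat\psi\le4$ and $|\hat\psi'|\le4$, we have $\hat\psi(a)\ge1+\xi_j-4D(a)$. Substitute this and $\psi\ge D$ into $\chi$. ∎

## 6 The Optimal Cost of the Reduced Queue

Let $\pi(n)=\rho^{-n}-1$. From level $i$, the queue reaches level $n\ge i$ before emptying with probability $\pi(i)/\pi(n)\le\rho^{n-i}$.

Let $T_0$ be the first time the level reaches $300\ell$. Let $T_1$ be the first later time it equals $200\ell$. Call the busy period *bad* if the level is ever at least $R+\ell/2$, or if it reaches $350\ell$ after $T_1$. Then
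$$\Pr(\text{bad})\le\rho^{R+\ell/2-1}+\rho^{450\ell-1}.$$
By Lemma 1, bad busy periods contribute negligibly to the expectation of any quantity bounded by $Z^{O(1)}B^2$.

### 6.1 When to Predict

For $1\le k\le\ell$, define
$$r_k(n)=\alpha n-U-(k-1),\qquad n_k=R+k,\qquad V_k=r_k(n_k)\frac{\pi(1)}{\pi(n_k)},\qquad V=\sum_{k=1}^{\ell}V_k.$$
Up to terms in $\omega$, $r_k(n)$ is the net reward for making the $k$th prediction at level $n$. The next lemma shows that the best time to collect it is the first visit to $n_k$.

A stopping time $\tau$, possibly infinite, *deviates from $n_k$* if it stops at a level below $n_k$, or if the level jumps from a value at least $n_k$ at some time $t\le\tau$.

**Lemma 5.** $\mathbb E[r_k(n(\tau));\,\tau<\infty]\le V_k-\frac\varepsilon8\Pr(\tau\text{ deviates from }n_k)$.

*Proof.* Let $f(n)=r_k(n_k)\pi(n)/\pi(n_k)$ for $n\le n_k$, and $f(n)=r_k(n)$ for $n\ge n_k$. Then $f(0)=0$ and $f(1)=V_k$.

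By (1), $1/\varepsilon-1/2\le r_k(n_k)\le1/\varepsilon-7/16$. Also $\rho^{n_k}\le\varepsilon/16$. Therefore
$$1-\frac\varepsilon2\ \le\ f(n_k)-f(n_k-1)=\frac{\varepsilon\, r_k(n_k)}{1-\rho^{n_k}}\ \le\ 1-\frac{3\varepsilon}8.$$
Since $\pi$ is convex and $\alpha\ge1$, we have $f-r_k\ge3\varepsilon/8$ below $n_k$.

The drift of $f(n(t))$ is zero below $n_k$. It is at most $\rho\alpha-1+\varepsilon/2\le-3\varepsilon/8$ at $n_k$, and it is $-\varepsilon\alpha$ above. Let $\Theta$ be the time spent at levels at least $n_k$ before $\tau$. Dynkin's formula gives
$$\mathbb E[r_k(n(\tau));\tau<\infty]\le V_k-\tfrac{3\varepsilon}8\Pr(\tau<\infty,\ n(\tau)<n_k)-\tfrac{3\varepsilon}8\,\mathbb E\Theta.$$
The level jumps at rate less than 2, so the second kind of deviation has probability at most $2\,\mathbb E\Theta$. ∎

### 6.2 Winning Games

**Lemma 6.** *If the game is winning, then $J\le-V+G/10$.*

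*Proof.* The policy first builds a stock of unpredicted jobs at the checkpoints. It needs $L$ jobs at each checkpoint, and $\ell$ more at each of $a_1$ and $a_2$. This is at most $3\ell$ jobs.

When the level first reaches each of $300\ell+1,\dots,R$ before $T_1$, the policy serves the job that has just arrived. It tries to bring that job to a checkpoint that is still short of stock, and sets it aside if it succeeds before the level changes.

An attempt certainly succeeds if the level stays constant for one time unit. The holding times are independent of the sequence of levels and of one another, and each exceeds 1 with probability $e^{-(1+\rho)}>1/8$. By a Chernoff bound, $100\ell$ attempts give fewer than $3\ell$ successes with probability at most $e^{-\ell}$.

Suppose the stock is complete. For $k=1,\dots,\ell$, when the level first reaches $n_k$ before $T_1$, the policy predicts a stocked job at the checkpoint of the winning strategy's $k$th move. It uses the label as the coin. Stocked and predicted jobs are not served before $T_1$, which is possible because more than $200\ell$ jobs are present.

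After $T_1$ the policy makes no predictions. It serves predicted jobs only when no others are present, in the order of Lemma 3(ii). Its service cost is then exactly the sum of the pair costs.

Let $K$ be the number of predictions. By Lemmas 3 and 4 and equation (2), the expected cost is
$$-\sum_{k=1}^\ell r_k(n_k)\Pr(K\ge k)+\omega\,\mathbb E\Phi(z_K).$$
The last term is zero. Moreover,
$$\Pr(K\ge k)\ge\frac{\pi(1)}{\pi(n_k)}-\Pr(\text{bad})-\rho^{R-1}e^{-\ell}.$$
The cost is therefore at most $-V$ plus a negligible amount. ∎

### 6.3 Losing Games

**Lemma 7.** *If the game is losing, then $J\ge-V+9G/10$.*

*Proof.* Fix any policy. Call a prediction *counted* if it is made during $[T_0,T_1)$. Let the counted predictions occur at times $\tau_1\le\dots\le\tau_K$, and put $\tau_k=\infty$ for $k>K$.

For the $k$th counted job, let $a^{(k)}$ be its age when predicted, $j_k$ the index of a nearest checkpoint, and $y_k$ its label. Define $u_k$ and $z_k$ as in (2).

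*Step 1: reducing the cost to the game.* Let $x_k$ be the service that job $k$ receives between $\tau_k$ and $T_1$. Let $I_k$ indicate that it departs in this interval. Departures have rate 1, so $\mathbb E\sum I_k=\mathbb E\sum x_k$. This service takes place above level $200\ell$, so it costs at least $100\ell\sum x_k$.

The service cost after $T_1$ is at least the sum of the pair costs of the counted jobs then present. Keep only the pairs $i<k$ with $k-i\le\ell$, and give a pair cost zero if one of its jobs has already left. By Lemma 3, the conditional expected cost of each kept pair is at least
$$1+\omega\langle u_i,u_k\rangle-\sum_{r\in\{i,k\}}\big(\Lambda D(a^{(r)})+\Lambda x_r+2I_r\big).$$

Each job belongs to at most $2\ell$ kept pairs. By (1), the subtracted terms total at most $\sum_k\big(\eta D(a^{(k)})+4\ell(x_k+I_k)\big)$. The first part is covered by the term $\eta D$ in Lemma 4. The second is covered in expectation by the service cost before $T_1$.

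Unless the busy period is bad, uncounted predictions occur below level $350\ell$ and have nonnegative charges. Up to a negligible error, the policy's expected cost is thus at least
$$\mathbb E\sum_{k\le K}\Big(U-\alpha n(\tau_k)+\omega b_{j_k}+\sum_{i=\max\{1,k-\ell\}}^{k-1}\big(1+\omega\langle u_i,u_k\rangle\big)\Big).$$
Unless the busy period is bad, each term with $k>\ell$ is at least $U-\alpha(R+\ell/2)+3\ell/4\ge0$. We can drop these terms with another negligible error.

Let $\mathcal D$ be the event that $\tau_k$ deviates from $n_k$ for some $k\le L+1$. Equation (2) and Lemma 5 show that the expected cost is at least
$$-V+\frac\varepsilon8\Pr(\mathcal D)+\omega\,\mathbb E\Phi(z_{\min\{K,\ell\}})-\frac G{10}. \tag{3}$$

*Step 2: leaving the cube.* Let $\mathcal E$ be the event that the level reaches $n_L$. Then $\Pr(\mathcal E)\ge\varepsilon\rho^{R+L}\ge\varepsilon\rho^R/Z$. On $\mathcal E\setminus\mathcal D$, for every $k\le L$, the $k$th counted prediction is made during the first visit to $n_k$.

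Generate the level from two Poisson clocks. Draw each label when it is bought, using one coin sequence for counted predictions and another for the rest. Condition on the clocks, the second sequence, and the policy's own randomness. This determines $\mathcal E$, and makes each $j_k$ a function of $y_1,\dots,y_{k-1}$. Since the game is losing,
$$\Pr\big(\mathcal E,\ K\ge L,\ z_1,\dots,z_L\in\{0,1\}^d\big)\le\Pr(\mathcal E)/2.$$
Let $\mathcal A_k$ be the event that $K\ge k$, $n(\tau_k)=n_k$, and $z_k$ is the first position outside the cube. It follows that
$$\sum_{k\le L}\Pr(\mathcal A_k)\ge\Pr(\mathcal E)/2-\Pr(\mathcal D).$$

*Step 3: ending outside the cube.* Given $\mathcal A_k$, the queue subsequently empties before reaching $n_k+1$ with probability $1-\pi(n_k)/\pi(n_k+1)\ge\varepsilon$. If it does, then either $\mathcal D$ occurs or $K=k$. Hence
$$\mathbb E\Phi(z_{\min\{K,\ell\}})\ge\varepsilon\sum_{k\le L}\Pr(\mathcal A_k)-\Pr(\mathcal D)\ge\frac{\varepsilon^2\rho^R}{2Z}-2\Pr(\mathcal D).$$
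Substitute this into (3) and use $2\omega\le\varepsilon/8$. ∎

## 7 Returning to the Two Cost Models

### 7.1 Replacing Charges by Prices

The charges of the reduced queue can be negative and depend on age. We now obtain them from a positive price and two rare labels, F (fast) and S (slow). Define $p>0$, $P(n)$, and $\Gamma$ as follows.

| Model | $p$ | $P(n)$ | $\Gamma$ |
|---|---|---|---|
| External cost | $U-\rho\eta-\varepsilon\alpha$ | $p$ | $\alpha$ |
| Server time cost | $(U-\rho\eta)/\varepsilon-\alpha$ | $pn$ | $\alpha+p$ |

Put $M=\Gamma-\eta\psi$ and $\gamma=M-M'$. In both cases, substitution gives
$$P(n)-(n-1)M(a)-\rho\hat M(a)=\chi(n,a). \tag{4}$$
By Lemma 4, $\gamma\ge\alpha-10m\eta\ge\max\{h_0,h_1\}$.

For a small $q>0$, give the labels probabilities $q_0=q_1=1/2-q$ and $q_{\rm F}=q_{\rm S}=q$. Set
$$h_{\rm F}=-\gamma/q,\qquad h_{\rm S}=(\gamma-q_0h_0-q_1h_1)/q\ge0.$$
Then $\sum_yq_yh_y(a)=0$ for every $a$.

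**Definition 4.** The *linear queue* is one M/M/1 busy period whose labels have probabilities $q_y$ and are independent of the sizes. A prediction at level $n$ is instantaneous and costs $P(n)$. Serving any job, predicted or not, costs $n\,h_y(a)$ per unit time. Let $J'$ be the infimum of the expected total cost.

**Lemma 8.** $|J'-J|\le Z^{O(1)}\sqrt q$.

*Proof.* Replacing $n$ by $n-1$ in the service cost subtracts $\int_0^xh_y$ for each job of size $x$ and label $y$. Given all sizes and arrival times, this has mean zero, so we make the replacement. Service to unpredicted jobs also contributes zero in expectation, because their labels are independent of the observed history.

A predicted job with label S has nonnegative service cost. The cost is zero if the job is served only when alone.

For a predicted job with label F, consider the process equal to $(n-1)M(a)+\rho\hat M(a)$ while the job is present with age $a$, and zero afterward. While the job waits, its drift is $-\varepsilon M\le0$. While the job is served, its drift is
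$$(n-1)(M'-M)+\rho(\hat M'-\hat M+M)=-(n-1)\gamma.$$
So if the job is predicted at level $n$ and age $a$, its expected subsequent service cost is at least $-\big((n-1)M(a)+\rho\hat M(a)\big)/q$. Equality holds if it is served to completion at once.

Each prediction returns F with probability $q$. By (4), every policy therefore has expected cost at least
$$\mathbb E\Big[\sum_{\text{predictions}}\chi(n,a)+\text{service cost of predicted jobs labeled 0 or 1}\Big]. \tag{5}$$
Equality holds for a policy that stops predicting once it sees F or S, and gives that job the highest or lowest priority, respectively.

The quantity in (5) is bounded in absolute value by $Z^{O(1)}B^2$, independently of $q$. It can be coupled to equal the cost in the reduced queue unless some job has label F or S. That event has probability at most $2q/\varepsilon$. Lemma 1 now gives both directions of the bound. ∎

Next we make the data rational. Replace $h_0,h_1,h_{\rm F}$ by rational piecewise linear functions that vanish beyond age $A$ and are within $L^1$ distance $\nu$ of the originals on $[0,A]$. This only requires rounding $O(dm)$ breakpoints and coefficients. Redefine $h_{\rm S}$ so that $\sum_yq_yh_y=0$ still holds.

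A job passes through each age once, and some job exceeds size $A$ with probability at most $e^{-A}/\varepsilon$. By Lemma 1, the expected cost of every policy changes by at most
$$(Z/q)^{O(1)}(\nu+e^{-A/2}). \tag{6}$$
From now on $h_y$ denotes the rounded functions, and $J''$ denotes the resulting optimal value.

### 7.2 The Predictor

Let $H_y(x)=\int_0^xh_y$. For a small rational $\sigma>0$, define
$$g_y(x)=q_y\big(1+\sigma(H_y(x)-h_y(x))\big).$$
These functions are piecewise quadratic, sum to 1, and are positive for small $\sigma$. Set $c=\sigma p/\varepsilon$ in the external cost model and $c=\sigma p$ in the server time cost model.

**Lemma 9.** *There is $Q=(ZA/q)^{O(1)}$ such that, for $\sigma\le Q^{-2}$, both models satisfy*
$$\big|\mathrm{OPT}-1/\varepsilon-\sigma J''\big|\le Q\sigma^{3/2}.$$

*Proof.* A job has label $y$ and size greater than $a$ with probability $q_ye^{-a}(1+\sigma H_y(a))$. Given its label, its completion rate at age $a$ is thus
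$$1-\frac{\sigma h_y(a)}{1+\sigma H_y(a)}.$$
Let $\mu(t)$ be this rate for the job in service, with $\mu(t)=0$ while the server computes a prediction. It is the departure rate for an observer who sees all labels.

Let $N$ be the number of jobs in the busy period and $T$ its duration, so that $\mathbb EN=1+\rho\,\mathbb ET$. Dynkin's formula for $n(n+1)/2$ gives $-1=\mathbb E\int_0^T(\rho(n+1)-\mu n)\,dt$. Equivalently,
$$\varepsilon\,\mathbb E\int_0^Tn\,dt=\mathbb EN+\mathbb E\int_0^T(1-\mu)n\,dt.$$
The sum of the response times is $\int_0^Tn\,dt$. By our choice of $c$, the cost per job is exactly
$$\frac1\varepsilon+\frac{\sigma\,\mathbb EX}{\varepsilon\,\mathbb EN},\qquad X=\int_{\text{service}}\frac{n\,h_y(a)}{1+\sigma H_y(a)}\,dt+X_{\rm pred}. \tag{7}$$
In the external model, $X_{\rm pred}$ is $p$ times the number of predictions. In the server time model, it is $\sigma^{-1}\int n\,dt$ over the time spent predicting. In both, $X_{\rm pred}=\sum P(n)$ unless a job arrives during a prediction.

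Couple this queue to the linear queue, deleting prediction intervals from the time axis. A policy for either queue gives a policy for the other by adjusting its clock. The two laws of a job's size and label differ in total variation by at most $\sigma\max_y\sup|H_y-h_y|$. A prediction sees an arrival with probability at most $c$. Since $\mathbb EN\le2/\varepsilon$, the coupling fails with probability at most $(ZA/q)^{O(1)}\sigma$.

When the coupling succeeds, the two queues have the same $N$, and $X$ is within $(ZA/q)^{O(1)}\sigma B^2$ of the cost in the linear queue. Each of these two costs is always bounded in absolute value by $(ZA/q)^{O(1)}B^2$ in its own queue. In the linear queue, $\varepsilon\,\mathbb EN=1$. Lemma 1 and (7) give the claimed estimate uniformly over policies, and hence for the infima. ∎

*Proof of Theorem 2.* Choose $q$, then $\nu$ and $A$, then $\sigma$. Make the errors in Lemma 8 and (6), and the quantity $Q\sqrt\sigma$, each at most $G/100$. Since $G\ge Z^{-O(C)}$, we can take $q,\nu,\sigma$ to be fixed negative powers of $Z$ and $A=O(C\log Z)$. By Lemmas 6–9,
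$$\mathrm{OPT}\le\tfrac1\varepsilon+\sigma(-V+0.2G)\ \text{ if the game is winning},$$
$$\mathrm{OPT}\ge\tfrac1\varepsilon+\sigma(-V+0.8G)\ \text{ if the game is losing}.$$
It suffices to compute $\theta$ within $\sigma G/20$ of $1/\varepsilon+\sigma(-V+G/2)$.

The sum defining $V$ may have exponentially many terms. However, $\pi(1)/\pi(n)=\varepsilon\rho^{n-1}/(1-\rho^n)$. Dropping these denominators and extending the sum to infinity changes $V$ negligibly, and gives
$$\rho^R\Big[\frac1\varepsilon-\frac12+(\alpha-1)\Big(R+\frac1\varepsilon\Big)\Big].$$
We approximate $\rho^R$ by repeated squaring. The predictor has $O(dm)$ pieces, and every irrational quantity is needed to only $O(C\log Z)$ bits. The construction therefore takes polynomial time, and its gap $\sigma G/4$ is at least $Z^{-C_1}$ for a constant $C_1$. ∎

## 8 What If We Only Want a Good Policy?

A good policy can be easy to run even when its exact cost is hard to compute; see the discussion in [11]. The inverse-polynomial gap in Theorem 2 rules this out here.

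**Corollary 1.** *Unless BPP = PSPACE, in neither cost model is there an algorithm that, given an instance and $\delta$, selects a policy of cost at most $(1+\delta)\mathrm{OPT}$ and samples busy periods under it, with expected time for the selection and for each sample polynomial in the input length, $1/\delta$, and $1/(1-\rho)$.*

*Proof.* Use the instances from Theorem 1(b) with $\delta=Z^{-C_1-2}$. By Lemma 1, the cost and the number of jobs of a busy period have second moments $Z^{O(1)}$. By Chebyshev's inequality, polynomially many samples estimate the policy's cost per job within $Z^{-C_1}/4$ with probability at least $0.9$. Comparing the estimate with $\theta$ decides a PSPACE-hard problem. ∎

## 9 Variants

The lower bounds carry over to the two-stage model of [16] by making the cheap predictor free and uninformative. Three natural variants are not settled by our proof.

- **Fixed accuracy.** The gap is inverse polynomial in Theorem 1(b) and exponentially small in (a) and (c). We do not rule out a polynomial-time $(1+\delta)$-approximation for each fixed $\delta$.
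- **Accurate predictors.** Our predictor is weak and carefully shaped. We make no claim about a predictor that reveals the exact size.
- **Predicting only before service.** The construction uses the freedom to predict a partly served job, as DelayPredict does. Without it, a single class of jobs may be easier.

## 10 Conclusion

When the times at which jobs reveal information are fixed, an index policy schedules a single server optimally. We have shown that letting the scheduler decide when to buy one two-bit prediction per job makes even the M/M/1 queue provably intractable, under either way of charging for predictions. Efficient methods that improve on SkipPredict and DelayPredict must therefore restrict the predictor, restrict the policy, or settle for an approximation.

## References

1. A. Condon, J. Feigenbaum, C. Lund, and P. Shor. Random debaters and the hardness of approximating stochastic functions. *SIAM Journal on Computing* 26(2), 1997.
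2. H. Fu, J. Li, and D. Liu. Pandora box problem with nonobligatory inspection: Hardness and approximation scheme. *STOC*, 2023.
3. S. Goldwasser, Y. T. Kalai, and G. N. Rothblum. Delegating computation: Interactive proofs for muggles. *Journal of the ACM* 62(4), 2015.
4. R. Levi, T. Magnanti, and Y. Shaposhnik. Scheduling with testing. *Management Science* 65(2), 2019.
5. M. L. Littman. Probabilistic propositional planning: Representations and complexity. *AAAI*, 1997.
6. C. Liu, T. Lykouris, J. Shen, and A. Wierman. Sparse Predict and Demote: Optimal scheduling with minimal size advice. arXiv:2611.10293, 2026.
7. N. Megow and T. Vredeveld. A tight 2-approximation for preemptive stochastic scheduling. *Mathematics of Operations Research* 39(4), 2014.
8. M. Mitzenmacher. Scheduling with predictions and the price of misprediction. *ITCS*, 2020.
9. M. Mitzenmacher. Queues with small advice. *ACDA*, 2021.
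10. M. Mitzenmacher and R. Shahout. Queueing, predictions, and LLMs: Challenges and open problems. arXiv:2503.07545, 2025.
11. B. Moseley, K. Pruhs, M. Uetz, and R. Zhou. Minimizing completion times of stochastic jobs on parallel machines is hard. arXiv:2601.17425, 2026.
12. C. H. Papadimitriou and J. N. Tsitsiklis. The complexity of optimal queuing network control. *Mathematics of Operations Research* 24(2), 1999.
13. Z. Scully, I. Grosof, and M. Mitzenmacher. Uniform bounds for scheduling with job size estimates. *ITCS*, 2022.
14. Z. Scully and M. Harchol-Balter. The Gittins policy in the M/G/1 queue. arXiv:2111.10703, 2021.
15. Z. Scully, M. Harchol-Balter, and A. Scheller-Wolf. SOAP: One clean analysis of all age-based scheduling policies. *Proceedings of the ACM on Measurement and Analysis of Computing Systems* 2(1), 2018.
16. R. Shahout and M. Mitzenmacher. SkipPredict: When to invest in predictions for scheduling. arXiv:2402.03564, 2024.
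17. A. Shamir. IP = PSPACE. *Journal of the ACM* 39(4), 1992.
18. R. Weber. On the Gittins index for multiarmed bandits. *Annals of Applied Probability* 2(4), 1992.
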